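# Limits of Delay Analysis for Hierarchical Multi-resource Fair Queueing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Dominant Resource Fair Queueing (H-DRFQ), due to You *et al.*, shares the $m$ resources of a middlebox among grouped flows. Its known delay bounds cover a packet that arrives at an idle flow. We ask how far they can be extended to all packets when the traffic is a known periodic pattern of bursts and the system starts empty. In the fluid model of H-DRFQ, the delay is at most one period whenever every resource has load at most $1/m$. For every $m\ge2$ and $\varepsilon>0$, we show that at load at most $1/m+\varepsilon$ it is undecidable whether the fluid delay is at most one period or infinite, even on one fixed hierarchy of height two. No computable function bounds the finite delays. With a flat tree or a single resource, finiteness is decidable. For packet schedulers that track the fluid shares to within polynomially many packets, including an implementation of collapsed H-DRFQ, the same question is PSPACE-hard, and a finite delay can be $2^{\Omega(n)}$ periods with $n$ flows.

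## I. Introduction

A middlebox spends several resources on each packet, such as CPU time and link bandwidth, and its flows are often grouped by tenant or service class. You *et al.* [1] designed two schedulers for this setting, collapsed H-DRFQ and dove-tailing H-DRFQ. They derived the ideal share that both give to each flow, and they bounded the time to start serving a packet that finds its flow idle.

An operator also needs a bound for packets that find a queue. For one resource, such bounds are a central part of the theory of fair queueing, both flat [2] and hierarchical [3]. The natural next step for H-DRFQ is therefore a delay bound for all packets of a specified traffic pattern, or at least a test for whether one exists.

In this paper, we show where this step becomes impossible. We take traffic that is deterministic, periodic and known in advance, entering an empty system. Such traffic is easy to carry: at any load up to $1$, serving each flow at its mean rate keeps the delay within one period. Under H-DRFQ, however, the queues of a single middlebox can run an arbitrary program.

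Our contributions are as follows. Throughout, $m\ge2$ and a rational $\varepsilon>0$ are fixed in the negative results.

- In the fluid model, the delay is at most one period if the load is at most $1/m$. Its finiteness is decidable if the tree is flat or there is one resource. (Section II)
- We construct hierarchies of height two, with load at most $1/m+\varepsilon$, that execute any bounded piecewise linear program. (Section III)
- Consequently, in the fluid model it is undecidable whether the delay is at most one period or infinite, and the finite delays have no computable bound. The height, the number of resources and the load in this result are all best possible. (Section IV)
- For packet schedulers that follow the ideal shares closely, the question is PSPACE-hard and finite delays can be exponential. We verify the accuracy condition for an implementation of collapsed H-DRFQ. (Section V)

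## II. Preliminaries

### A. Notations

There are $m$ resources of unit capacity and $n$ flows. The flows are the leaves of a tree with root $R$. Node $i$ has weight $\phi_i>0$, children $C(i)$ and $h$th ancestor $P^h(i)$. Each flow has a fixed normalized packet profile $l_i\in(0,1]^m$ whose largest entry is $1$. Its traffic is measured in processing time on its dominant resource, so one unit of traffic needs time $l_{i,r}$ on resource $r$.

An *instance* consists of such a hierarchy, a period $T$ and a finite list of bursts. A burst has a flow, a size and an arrival time in $[0,T)$, and it repeats every $T$ time units. All data are rational, and all queues are initially empty. The *load* $\rho$ is the largest work per period on any resource, divided by $T$.

Each flow is served in arrival order. The *worst-case delay* $d^*$ is the supremum of the time that traffic spends in its queue. We write $z^+=\max(z,0)$.

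### B. Review: H-DRFQ

A node is backlogged if some leaf below it has a nonempty queue. For a backlogged internal node $q$, define

$$s_q=\sum_{i\in C(q)\text{ backlogged}}\phi_i\,l_i,\qquad \mu_q=\max_r s_{q,r},\qquad l_q=s_q/\mu_q .$$

The vector $s_q$ is the virtual packet profile of [1, Definition 3], recomputed whenever a flow becomes active or idle. Put $D=\mu_R$. By [1, Corollary 2], the ideal service rate of a backlogged flow $i$ of depth $H$ is, for both algorithms,

$$x_i=\frac{\phi_i'}{D},\qquad \phi_i'=\phi_i\prod_{h=1}^{H-1}\frac{\phi_{P^h(i)}}{\mu_{P^h(i)}}. \tag{1}$$

Here $\phi_i'$ is the weight used by collapsed H-DRFQ. The *fluid model* serves every backlogged flow at exactly rate $x_i$.

Induction over the tree gives $\sum_i\phi_i'l_i=s_R$, so these rates saturate some resource. Rescaling the weights of a set of siblings does not change the rates, and we leave weights unnormalized.

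To cover packets, we use a two-sided version of the worst-case fair index of [1, Definition 6]. An *event* is the arrival of a burst or the emptying of a queue. Simultaneous events are taken in some order. A *stretch* is the part of a schedule between consecutive events.

**Definition 1 (Accuracy).** A schedule is *$\alpha$-accurate* if, from the start $t_0$ of any stretch to any time $t$ in it, each backlogged flow $i$ receives service within $\alpha$ of $x_i(t-t_0)$.

The fluid schedule is $0$-accurate.

### C. Cases in Which the Delay Can Be Analyzed

**Theorem 1.** *The following hold in the fluid model.*

1. *If $\rho\le1/m$, then $d^*\le T$.*
2. *If $m=1$, then $d^*$ is finite if and only if $\rho\le1$.*
3. *For flat trees, deciding whether $d^*$ is finite is in NP.*

*Proof.* 1) Some resource is saturated whenever there is a backlog, so $\sum_ix_i\ge1$. The bursts in any half-open interval of length $T$ have total size at most $m\rho T\le T$. Hence every busy period lasts at most $T$.

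2) This follows from 1) and the capacity constraint.

3) Backlogged flows have rates bounded away from zero, so $d^*$ is finite exactly when the queues are bounded. Let $\Phi$ map the queue vector at the start of a period to the one at the start of the next.

In a flat tree, enlarging the backlogged set can only increase $D$, and so can only lower the rates of the flows already in it. Two runs whose queue vectors are ordered therefore stay ordered, and $\Phi$ is monotone.

A period has polynomially many events. Once their order and the backlogged sets are fixed, the queue vectors and the stretch lengths are described by non-strict linear constraints. Thus the graph of $\Phi$ is a finite union of closed polyhedra.

The sequence $\Phi^k(0)$ is nondecreasing. If it is bounded, its limit is a fixed point. Conversely, any fixed point bounds it. To certify a fixed point, guess the order of events and the backlogged sets, and solve a linear program. ∎

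A hierarchy destroys this monotonicity. Let the root have two children of weight $1$: a flow with profile $\langle\frac12,1\rangle$, and a group of three equally weighted flows with profiles $\langle1,\frac12\rangle$, $\langle1,\frac34\rangle$ and $\langle1,\frac14\rangle$. If only the last flow is idle, the outside flow has rate $8/13$. When the last flow becomes active, that rate *rises* to $2/3$. Groups of this form will be our memory cells.

## III. Running Programs on an H-DRFQ Scheduler

### A. Programs

**Definition 2 (Program).** A program is a list of *gates* $z_1,\dots,z_J$, evaluated in order in each round $p=0,1,\dots$ by

$$z_j=b_j+\sum_{e\in E_j}w_e\,|\hat z_e-b_e|. \tag{2}$$

The coefficients are rational and $w_e>0$. The *operand* $\hat z_e$ of a *term* $e$ is either an earlier gate of the current round or any gate of the previous round. Terms of the second kind are omitted in round $0$.

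A *$\xi$-execution* is a sequence of values $z_j(p)$ that satisfy (2) up to additive error $\xi$. For an integer $N\ge1$, the program is *$(N,\xi)$-bounded* if it has at most $N$ gates and $N$ terms, and all coefficients and all values in all $\xi$-executions have absolute value at most $N$.

**Theorem 2 (Simulation).** *Fix $m\ge2$ and $\varepsilon>0$, and let $0\le\xi\le1$. From an $(N,\xi)$-bounded program one can compute, in time polynomial in $N$ and its bit length, integers $A,C\le\mathrm{poly}(N)$ and an instance of height two with $O(N)$ flows and load at most $1/m+\varepsilon$. Its period consists of two rounds of equal length. Every $\alpha$-accurate schedule with $C\alpha\le\xi$ has the following properties.*

1. *Every flow except one, the probe, has delay at most $T$.*
2. *The probe receives one burst of size $20A$ per round. For some $\xi$-execution, its queue length $Q_p$ just before the burst of round $p$ satisfies*

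$$Q_0=0,\qquad Q_{p+1}=\Big(Q_p+\sum_jz_j(p)+e_p\Big)^+,\qquad |e_p|\le1. \tag{3}$$

*The constants $b_j$ affect only the arrival times and the period. The bursts of a period have total size $\mathrm{poly}(N)$. If all $b_e$ are integers, every burst size is a multiple of $1/2$.*

The rest of this section proves the theorem. In any schedule, define the *virtual time* by $V(0)=0$ and $dV/dt=1/D$, using the actual backlogged sets. By (1), flow $i$ ideally receives $\phi'_i$ units of service per unit of $V$.

We represent a number by the amount by which $V$ falls behind a fixed timetable. Cells record these amounts and later reproduce them in weakened form. An amplifier restores their size.

### B. The Hierarchy

Let $\beta$ be one plus four times the number of terms. Set

$$K=32N\beta,\qquad F=K(\beta+2),\qquad D_1=F+\beta+1,\qquad \lambda=\frac{F+\beta/2}{D_1},$$

$$\Gamma=\frac1\beta\Big((D_1-1)\sum_{k=0}^{K-1}\lambda^k+\lambda^{K-1}\Big),\qquad a_e=\frac{2w_eD_1}{\Gamma}.$$

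Since $1-\lambda\le1/(2K)$, every power in the sum is at least $1/2$. Hence $\Gamma\ge D_1K/(4\beta)=8ND_1$ and $0<a_e\le1/4$. Also set

$$S=2+m+\sum_j(2|E_j|+K+2),\qquad M=1200N(S+1),\qquad A=SM,\qquad W=200A\beta.$$

For each term $e$, the root has four *cells*: a pair for even rounds and a pair for odd rounds. A cell is a group of weight $1$ with three equally weighted flows:

- a *carrier* with profile $\langle1,\frac12\rangle$;
- a *positive signal* with profile $\langle1,\frac12+a_e\rangle$;
- a *negative signal* with profile $\langle1,\frac12-a_e\rangle$.

If $k$ flows of a cell are backlogged, each has $\phi'_i=1/k$, and the cell contributes the average of their profiles to $s_R$.

The other children of the root are single flows. The table gives the vector $\phi_il_i$, which determines both the weight and the profile.

| Flow | $\phi_il_i$ |
|---|---|
| probe | $\langle1,\frac12\rangle$ |
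| lever | $\langle F,1\rangle$ |
| two relays | $\langle1,F+\beta/2\rangle$ each |
| first damper | $\langle1,W\rangle$ |
| second damper | $\langle W,1\rangle$ |
| pad $r$, for $r=1,\dots,m$ | $U$ on resource $r$, and $1$ elsewhere |

The integer $U$ is chosen last. If $m>2$, every flow other than a pad uses resources $3,\dots,m$ exactly as it uses resource $2$. The lever, relays, dampers and pads are the *control flows*.

The cells and the probe form the *background*. We call it *balanced* when its total contribution to $s_R$ is $\langle\beta,\beta/2\rangle$. With a balanced background, the lever and one relay, we have

$$s_R=\langle D_1,D_1\rangle. \tag{4}$$

This tie between the two resources supplies the nonlinearity in (2).

### C. The Traffic

A round consists of a *window* followed by $S$ *slots*. The window has *nominal length* $19A$ and each slot has nominal length $M$, so a round has nominal length $20A$. Real durations are specified below. Bursts arrive only at the boundaries of these intervals.

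At a boundary with real time $t$ and accumulated nominal length $v$, the *lag* is

$$y=v-V(t).$$

Each burst of a control flow is *due* in a specified slot. Its size is the flow's weight times the nominal distance from its arrival to the midpoint of that slot. The slot has real duration $(D^-+D^+)M/2$. Here $D^-$ and $D^+$ are the planned values of $D$ before and after the departure, computed with a balanced background.

A round proceeds as follows.

1. **Window.** Its real duration is $19AW$. The first damper arrives at its start and is due in slot 1. The end of the window is called the *refill*. The second damper arrives then and is due in slot 2.
2. **Gates.** After these two slots, the gates are processed in order. At the start of gate $j$, the lever and the first of $K$ relay bursts arrive. The gate occupies the following slots.
   - There are two *read slots* for each $e\in E_j$, each of real duration $D_1M$.
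   - Next comes a *bias slot*, of real duration $D_1(M-b_j/\Gamma)$.
   - Next come $K$ relay slots. Relay burst $k$ is due in the $k$th. For $k<K$, burst $k+1$ arrives at the start of that slot, on the other relay flow.
   - In the last slot, the lever is due.
3. **Pads.** In each of the final $m$ slots, one pad arrives at the start and is due in the same slot.

At every refill, the probe receives $20A$. A carrier receives $21A$ if the round has its cell's parity, and $2A$ otherwise.

It remains to specify the signals. In each round, the pair of cells of $e$ with that round's parity records the operand gate of $e$. In one cell the positive signal is sent first, and in the other the negative signal is sent first. Each cell is assigned one read slot of $e$, in this round or the next as (2) requires. Both of its signals are due in that slot.

Let $v_1$ and $v_2$ be the nominal start and end of the operand gate, and let $v_3$ be the nominal midpoint of the cell's read slot. Put $\ell=(v_3-v_2)/3\ge M/6$. The first signal arrives at the start of the operand gate, with size $\ell+(v_2-v_1-b_e)/2$. The second arrives at its end, with size $\ell$.

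### D. Correctness

A slot *runs as planned* if the queues that empty in it are exactly those due in it. A window runs as planned if the only queues that empty in it belong to the probe or to carriers of cells holding no signal.

When everything runs as planned, the background is balanced in every slot, except between the two departures of a read slot. Indeed, a cell with no signal or with both signals contributes $\langle1,\frac12\rangle$. The two cells of a pair that is recording contribute $\langle1,\frac12\pm a_e/2\rangle$, and their deviations cancel.

The next four lemmas assume ideal rates and that everything so far has run as planned. Both assumptions are removed afterwards.

**Lemma 3.** *Suppose that a control flow arrived at lag $y_0$. If $y$ and $y'$ are the lags at the start and end of the slot in which it is due, then*

$$y'-y_0=\frac{D^-}{D^+}\,(y-y_0).$$

*Proof.* Within the slot, $V$ advances by $M/2+y-y_0$ before the departure and by $M/2-y'+y_0$ after it. Therefore

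$$D^-(M/2+y-y_0)+D^+(M/2-y'+y_0)=(D^-+D^+)M/2.\qquad∎$$

**Lemma 4.** *Suppose that the operand gate of $e$ raised the lag by $\hat z$, ending at lag $y_2$. Then the two read slots of $e$ together raise the lag by $w_e|\hat z-b_e|/\Gamma$. Each signal leaves at a virtual time within $\frac32|\hat z-b_e|$ of $v_3-y_2$.*

*Proof.* During the operand gate, $V$ advances by $v_2-v_1-\hat z$, and the first signal receives half of this. At virtual time $v_2-y_2$, the two signals therefore have queues $\ell+(\hat z-b_e)/2$ and $\ell$. Denote the queues of the positive and negative signal by $q_+$ and $q_-$.

Both are served at rate $1/3$ in virtual time until one leaves. The other is then served at rate $1/2$, for virtual time $2|q_+-q_-|$. This gives the departure times.

In that last interval, the second coordinate of (4) changes by $\pm a_e/2$. If the positive signal remains, then $D=D_1+a_e/2$. If the negative signal remains, then $D=D_1$. The advance $\Delta V$ over the slot thus satisfies

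$$D_1\Delta V+a_e(q_+-q_-)^+=D_1M,$$

so the lag rises by $a_e(q_+-q_-)^+/D_1$. In the two cells of the pair, $q_+-q_-$ takes the values $\pm(\hat z-b_e)/2$. The total rise is $a_e|\hat z-b_e|/(2D_1)=w_e|\hat z-b_e|/\Gamma$. ∎

In round $0$, a read slot that refers to the previous round has no signals and leaves the lag unchanged. This matches Definition 2.

**Lemma 5.** *Gate $j$ raises the lag by the right-hand side of (2), where each operand is the rise in lag over the corresponding gate.*

*Proof.* Let $z$ be that right-hand side and put $\delta=z/\Gamma$. By Lemma 4, the read slots and the bias slot together raise the lag by $\delta$.

We claim that relay slot $k$ starts with the lag $\lambda^{k-1}\delta$ above its value at the arrival of relay burst $k$. This holds for $k=1$. For $k<K$, two relays are present at the start of the slot, so $D^-=(1+\lambda)D_1$ and $D^+=D_1$. By Lemma 3, the slot raises the lag by $\lambda^k\delta$. Burst $k+1$ arrived at its start, which proves the claim for $k+1$.

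In relay slot $K$ we have $D^-=D_1$ and $D^+=D_1-1$. The total rise since the start of the gate becomes

$$\delta\Big(\sum_{k=0}^{K-1}\lambda^k+\frac{\lambda^{K-1}}{D_1-1}\Big).$$

The departure of the lever multiplies this by $(D_1-1)/\beta$, giving $\Gamma\delta=z$. ∎

The window lets carriers and the probe empty at arbitrary times with little effect on the lag. It is also what allows the system to start empty.

**Lemma 6.** *A window raises the lag by some $\delta\in[0,0.1]$. The next two slots together raise it by $\delta/\beta$. The pad slots leave it unchanged.*

*Proof.* Whatever the state of the background, $W\le D\le W+\beta$ in the window. Hence $0\le\delta\le19A\beta/W\le0.1$.

In slot 1, $D$ falls from $W+\beta+1$ to $W+\beta$, so Lemma 3 gives a rise of $\delta/(W+\beta)$. In slot 2, $D$ falls to $\beta$, which multiplies the rise since the refill by $(W+\beta)/\beta$. For a pad, Lemma 3 applies with $y=y_0$. ∎

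*Proof of Theorem 2.* Consider an $\alpha$-accurate schedule. Define $z_j(p)$ as the rise in lag over gate $j$ in round $p$.

*Step 1: Errors.* Three consecutive rounds contain at most $E=\mathrm{poly}(N)$ stretches. Put $\eta=2E\alpha$. Between any two instants in such a span, the service of flow $i$ is within $\eta$ of $\int\phi_i'\,dV$, taken over the times when it is backlogged. So a signal or control burst leaves exactly when it would under ideal rates if its size were changed by at most $\eta$.

Let $\bar D$ be the total weight of the root's children, so that $1\le D\le\bar D$. Such changes of size add at most $\bar D\eta$ to the lag error in one slot, by the equations in Lemmas 3 and 4. The remaining slots of the same gate, or the second damper slot, multiply this error by at most $K\bar D$. The window estimate is unaffected.

Take an integer $C\ge8ESK\bar D^2$. Then $\eta\le\xi/4$, and the errors in the formulas of Lemmas 5 and 6 total at most $\xi/4$ per round. The same bound holds at the intermediate boundaries. Thus, as long as the plan is followed, the values $z_j(p)$ form part of a $\xi$-execution. They and the right-hand sides of (2) have absolute value at most $N$.

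*Step 2: The plan is followed.* We show by induction that every window and slot runs as planned and changes the lag by at most $3N$. The induction hypothesis implies that lags within three consecutive rounds differ by at most $9N(S+1)\le M/100$.

A carrier or the probe receives at most one unit of service per unit of $V$, up to the error $\eta$. A burst of size at least $2A$ therefore outlasts all slots of its round, and a burst of size $21A$ outlasts the next refill. Hence the carriers and the probe are backlogged in all slots, and a carrier is backlogged whenever its cell holds a signal.

In a window, $V$ advances by at most the nominal length. The first damper and the signals due later thus remain backlogged, and the window runs as planned.

Now follow a slot until it ends or $V$ has advanced by $1.1M$, whichever comes first. A first signal whose operand gate is still in progress retains at least

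$$M/6-(0.1M+M/100+N)/2-\eta>0.$$

By the departure times in Lemmas 3 and 4, no other flow due in a later slot can leave. The flows due in this slot leave at an advance between $0.4M$ and $0.6M$.

Elapsed real time is therefore the increasing function of the advance that was used in those lemmas. Whatever the size perturbations are, it reaches the slot's duration at an advance $M-\Delta y$, where $\Delta y$ is the change in lag computed above. Without errors, $|\Delta y|$ is at most $2N/\Gamma$ in a read, bias or relay slot, at most $N$ in a lever slot, and at most $1$ elsewhere. With errors, $|\Delta y|\le3N<0.1M$. So the slot ends after its own departures and before any other. This completes the induction.

*Step 3: Delays.* A control burst leaves in the round in which it arrives.

Consider a cell between two consecutive refills of its own parity. Its carrier receives $23A$. Since $v_3-v_1\le21A$, its signals receive at most $14A+N/2$. The cell stays backlogged until after the last of these arrivals, and while backlogged it is served at rate $1$ in virtual time, up to a total error $3\eta$. As $V$ advances by at least $40A-M/100$, the cell empties before the later refill. The initial burst $2A$ of an odd cell likewise leaves before the refill of round $1$. This proves property 1.

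Between consecutive refills, the ideal service available to the probe is $20A$ minus the rise in lag. By Lemmas 5 and 6, this rise is within $0.2+\xi/4$ of $\sum_jz_j(p)$. The probe's own service error is at most $\eta\le1/4$. This proves (3).

*Step 4: Load.* The bursts of all flows other than pads have total size at most some $T_0=\mathrm{poly}(N)$ per period, independently of $U$. The pads put work $(U+m-1)M$ on each resource per period, and their slots alone give $T\ge mUM$. Taking $U=\lceil(1+T_0)/\varepsilon\rceil$ yields $\rho\le1/m+\varepsilon$.

All weights, and hence $\bar D$ and $C$, are now polynomial in $N$. The remaining assertions can be read off from the construction. ∎

## IV. Delay Analysis in the Fluid Model

**Theorem 7.** *Fix $m\ge2$ and $\varepsilon>0$, and consider the fluid model on instances of height two with load at most $1/m+\varepsilon$.*

1. *No algorithm distinguishes $d^*\le T$ from $d^*=\infty$.*
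2. *No total computable function of the instance bounds $d^*$ whenever $d^*$ is finite.*

*Each statement holds for one fixed choice of tree, weights, profiles and burst sizes, with only the arrival times and the period given as input.*

*Proof.* If $|z|\le Z$, then $\pm z=|z\pm Z|-Z$. Also $z^+=(z+|z|)/2$. Programs can therefore apply affine maps and $(\cdot)^+$ to bounded values.

A gate $|\hat z|$ fetches a nonnegative value from the previous round, and returns $0$ in round $0$. Fetching the constant $1$ gives a flag $\sigma$ that is $0$ in round $0$ and $1$ afterwards. Adding $(u^0-\sigma)^+$ to a fetched variable gives it any initial value $u^0\in[0,1]$. We hold $u^0$ in a gate with no terms, so that it is one of the constants $b_j$.

There is a fixed two-counter machine for which halting from counter values $(k,0)$ is undecidable [4]. Make its halting state absorbing. Store its control state in bits, and store a counter value $c$ as $u=2^{-c}$.

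The zero test is then $(2u-1)^+$. The product of a bit $s$ and a number $u\in[0,1]$ is $(s+u-1)^+$. Together with $1-s$, this provides all Boolean operations. It also provides the conditional increment $u-su/2$ and the conditional decrement $u+su$.

We obtain a program that performs one machine step per round. Let $h$ be the bit that says, in round $p$, whether the machine has halted within $p$ steps. Append a last gate equal to $\pm(6h-3)$ minus the sum of all other gates. The program is $(N,0)$-bounded with $N$ independent of $k$, and $k$ enters only through one constant $b_j=2^{-k}$. Apply Theorem 2 with $\alpha=\xi=0$.

1) Choose $\sum_jz_j=6h-3$. If the machine never halts, (3) gives $Q_p=0$ for all $p$, so $d^*\le T$. If it halts, $Q_p$ eventually grows by at least $2$ per round, so $d^*=\infty$.

2) Choose $\sum_jz_j=3-6h$. If the machine halts after $\tau$ steps, then $Q_\tau\ge2\tau$, and $Q_p$ afterwards decreases to $0$. Thus $d^*$ is finite. A queue of length $Q_\tau$ contains traffic from at least $Q_\tau/(20A)$ rounds, so

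$$d^*\ge\frac{Q_\tau T}{40A}\ge\frac{\tau T}{20A}. \tag{5}$$

A computable bound on finite $d^*$ would bound $\tau$ and so decide halting. ∎

By Theorem 1, the undecidability disappears if the height is lowered to one, the number of resources to one, or the load to $1/m$.

Theorem 7 does not contradict the bounds of [1]. Those concern a packet that finds its flow idle, or the share guaranteed to a backlogged flow, and the probe sends more than its guaranteed share. The theorem limits their extension. At any load limit above $1/m$, an analysis that always terminates and gives only valid bounds must fail to give a finite bound for some instances whose true delay is at most one period.

## V. Packet-level Schedulers

Theorem 7 uses the unbounded precision of fluid queues, and we do not claim undecidability for packets. Boolean programs, however, can correct the errors of a packet scheduler at every gate.

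### A. Hardness for All Accurate Schedules

**Theorem 8.** *Fix $m\ge2$ and $\varepsilon>0$. The following hold with instances of height two and load at most $1/m+\varepsilon$, and with a tolerance $\alpha_0\ge1/\mathrm{poly}(n)$. The burst sizes are multiples of $1/2$ and total $\mathrm{poly}(n)$ per period.*

1. *It is PSPACE-hard to distinguish instances in which every $\alpha_0$-accurate schedule has $d^*\le T$ from those in which every such schedule has $d^*=\infty$.*
2. *For infinitely many $n$, there is an instance in which every $\alpha_0$-accurate schedule has $2^{\Omega(n)}T\le d^*<\infty$.*

*Proof.* Put $\xi=1/20$. Implement the NAND of $u$ and $u'$ by the three gates

$$g=-7+3|u-2|+3|u'-2|,\qquad g'=|g-1|,\qquad o=-4+\tfrac12|g|+\tfrac12|g'-9|.$$

Suppose that $u$ and $u'$ are within $1/8$ of bits. In a $\xi$-execution, $g$ is within $0.8$ of $-1$ if both bits are $1$, and within $0.8$ of $2$ or $5$ otherwise. The output $o$ is within $3\xi/2$ of $(1+|g|-|g-1|)/2$. This expression equals $0$ for $g\le0$ and $1$ for $g\ge1$, so $o$ is within $3\xi/2$ of the correct bit. Fetching it in the next round raises the error to at most $5\xi/2=1/8$.

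A Boolean circuit can therefore be iterated from the all-zero state forever without a logical error. For an output bit $h$, append a last gate as in Theorem 7, using $\pm z=|z\pm9|-9$. The sum of all gates is then within $0.8$ of $\pm(6h-3)$. Hence the increment in (3) has the intended sign and absolute value at least $1$.

All $b_e$ are integers, and the program is $(N,\xi)$-bounded with $N$ linear in the size of the circuit. Apply Theorem 2 with $\alpha_0=\xi/C$.

1) Let the circuit compute one step of a polynomial-space Turing machine, with the initial configuration encoded as zero. Let $h$ indicate an absorbing accepting state, and use the sum $6h-3$. Then $d^*=\infty$ if the machine accepts, and $d^*\le T$ otherwise.

2) Let the circuit count to $2^k$ and then stop and set $h=1$. It has size $O(k)$, so $n=O(k)$. Use the sum $3-6h$. The probe's queue reaches at least $2^k$ and then drains. The first inequality of (5) gives $d^*\ge2^kT/\mathrm{poly}(k)$. ∎

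### B. An Accurate Implementation of Collapsed H-DRFQ

Let every packet have dominant processing time $L$. We apply the start-tag rule of memoryless DRFQ [5] to the collapsed weights.

Each flow has a tag $\theta_i$, and $v$ is the tag of the last packet dispatched. All are initially zero. When an idle flow receives a burst, set $\theta_i\leftarrow\max(\theta_i,v)$. To dispatch a packet, choose a backlogged flow with the least tag, set $v\leftarrow\theta_i$, and add $L/\phi_i'$ to $\theta_i$ using the current weight.

Dispatched packets pass through resources $1,\dots,m$ in FIFO order. A packet is dispatched whenever one is waiting and this pipeline holds fewer than $K_0=8m^2n$ packets. We count service at dispatch. The pipeline adds only a bounded further delay.

**Lemma 9.** *If each $\phi_i'$ varies by a factor of at most $3$ over all backlogged sets, this scheduler is $O(m^3nL)$-accurate.*

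*Proof.* Every backlogged flow satisfies $0\le\theta_i-v\le3L/\phi_i'$. For a run $X$ of consecutive dispatches within a stretch, let $G(X)$ be $D$ times the advance of $v$. This quantity is nonnegative and additive, and flow $i$ receives service within $3L$ of $x_iG(X)$.

Consequently, $X$ puts work at most $G(X)+3nL$ on every resource, and at least $G(X)-3nL$ on a resource that attains $D$. Some resource receives work at least $|X|L/m$, so $G(X)\ge|X|L/m-3nL$. In particular, any $K_0-1$ consecutive packets of the stretch have $G\ge m(3n+1)L$.

Let $X$ consist of the packets dispatched from the start $t_0$ of the stretch until time $t$. All but $K_0$ of them have left the pipeline, so

$$G(X)\le t-t_0+(K_0+3n)L.$$

For the other direction, number the packets in dispatch order. If packet $k$ is dispatched at a time $\tau_k>t_0$, then packet $k-K_0$ leaves at $\tau_k$. Tracing this departure backwards gives a chain of back-to-back operations that begins with the dispatch of some packet $j\le k-K_0$. The chain uses each resource for a run of consecutive packets, and successive runs share one packet. If $j\in X$, then

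$$\tau_k-\tau_j\le G(j,\dots,k-K_0)+m(3n+1)L\le G(j,\dots,k-1).$$

Repeat from $j$ until time $t_0$ is reached. The part of the last chain after $t_0$ may involve up to $K_0$ packets from earlier stretches, which costs an additive $O(mK_0L)$. While there is a backlog, dispatches are at most $mL$ apart. Hence $t-t_0\le G(X)+O(mK_0L)$. Since $x_i\le1$, the lemma follows. ∎

**Corollary 1.** *Fix $m\ge2$ and $\varepsilon>0$. Consider a packet scheduler that is $L\cdot\mathrm{poly}(n)$-accurate on the instances of Theorem 8, such as the one above. Distinguishing $d^*\le T$ from $d^*=\infty$ is PSPACE-hard, and a finite $d^*$ can be $2^{\Omega(n)}T$. Both statements hold at height two and load at most $1/m+\varepsilon$, with polynomially many packets per period.*

*Proof.* Choose $1/L$ to be a sufficiently large even integer of polynomial size. Then every burst is a whole number of packets, the schedule is $\alpha_0$-accurate, and Theorem 8 applies. Lemma 9 covers these instances because $\phi_i'\in\{1,\frac12,\frac13\}$ inside a cell and is constant elsewhere. ∎

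The corollary also applies to any implementation of dove-tailing H-DRFQ that meets this accuracy condition. We have verified the condition only for the collapsed implementation above.

## VI. Related Works

***Fair Queueing and Multi-resource Sharing:*** Virtual time and delay bounds for regulated traffic are standard tools for one resource [2], [3]. DRFQ is due to Ghodsi *et al.* [5], and the rates (1) are those of You *et al.* [1]. The corresponding static allocation is H-DRF [6], whose authors observed that it is not monotone in the set of users.

For flat systems, Bonald and Roberts [7] study stability in a Markovian model in which each new transaction competes as a separate flow. Blue, Im and Lindermayr [8] give tight competitive ratios for completion times. Their analysis uses the two elementary facts behind Theorem 1: flat rates are monotone in the active set, and their sum is at least one. None of these works addresses the decidability or complexity of bounding the delay.

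***Hardness of Queueing Analysis:*** The closest results are due to Gamarnik and Katz, and we follow them in reducing from counter machines. Stability is undecidable for generalized priority policies, which are part of the input and may idle [9]. It is undecidable for buffer priority networks with routing, finite and infinite buffers, possibly zero service times and a prescribed initial state [10]. It is also undecidable for fluid Skorokhod problems with a prescribed initial state [11]. In network calculus, computing the exact worst-case delay of a feed-forward network is NP-hard [12].

Our result concerns a single node under an existing fair queueing rule. It uses no routing, losses or zero demands, and it starts from empty queues. It also locates the exact load at which undecidability begins.

***Computation by Piecewise Linear Maps:*** The universality of iterated piecewise linear maps is known [13], [14], and encoding a counter as $2^{-c}$ is a standard device in that area. The new step here is Theorem 2, which makes a fair scheduler carry out such iterations.

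## VII. Conclusions

We have determined how far the delay analysis of H-DRFQ can be extended under periodic bursts from an empty start. In the fluid model, a bound of one period holds up to load $1/m$. At any higher load limit, with at least two resources and two levels, the existence of a finite bound is undecidable. For packet schedulers that track the ideal shares, the question is PSPACE-hard and finite delays can be exponential in the number of flows. Whether it is undecidable for a specific packet implementation remains open.
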